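# Convex duality in non-metrizable spaces with and without the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

The convex duality theorem asserts that the marginal function of a closed convex problem is continuous at the origin when its domain is absorbing. We study it for decision spaces which are neither metrizable nor duals of metrizable spaces. On a product of continuum many lines it fails for every infinite dimensional Banach space of perturbations. In Cohen's models it holds, with Banach perturbations, on every complete locally convex space of weight less than the continuum. It follows that the Attouch–Brézis theorem in $\mathbb R^{\aleph_1}$ is independent of ZFC. If all barrelled normed perturbation spaces are admitted, the theorem holds on $\mathbb R^I$ exactly when $I$ is countable. Under Jensen's principle $\diamondsuit$ it holds, for all barrelled perturbation spaces, on a reflexive space which is neither a Fréchet space nor the dual of one.

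**Keywords:** Convex duality, duality gap, Attouch–Brézis theorem, product spaces, Krein–Šmulian property, independence.

## 1. Introduction

This paper examines how much the convex duality theorem depends on the metrizability of the decision space or of its dual. Already for a product of real lines, the answer involves the axioms of set theory.

Let $X$ and $Y$ be real Hausdorff locally convex spaces (l.c.s.), and let $\varphi:X\times Y\to\,]-\infty,+\infty]$ be closed, proper and convex. Its *marginal function* is
$$v(y):=\inf\{\varphi(x,y):x\in X\}.$$
The primal and dual problems
$$(P)\quad \inf_{x\in X}\varphi(x,0),\qquad\qquad (D)\quad \sup_{y^*\in Y^*}-\varphi^*(0,y^*)$$
have values $v(0)$ and $v^{**}(0)$. If $v$ is bounded above near $0$, then it is continuous at $0$, the two values agree, and $(D)$ has a solution. We say that *the duality theorem holds for $(X,Y)$* if $v$ is bounded above near $0$ for every such $\varphi$ satisfying
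$$(H)\qquad \mathbb R_+\operatorname{dom}(v)=Y.$$
Similarly, *the Attouch–Brézis theorem holds in $X$* if
$$\inf_{x\in X}\,[f(x)+g(x)]=\max_{x^*\in X^*}\,[-f^*(x^*)-g^*(-x^*)]\tag{1}$$
for all closed proper convex $f,g$ such that $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace. Attouch and Brézis (1986) proved this for Banach spaces.

Our starting point is Cominetti (1994), Thm. 2.2, which unifies results of Robinson (1976) and Rockafellar (1974). It states that the duality theorem holds when $Y$ is Banach and either *(a)* $X$ is Banach or *(b)* $X^*$ is normed. By Ursescu (1975) it also holds when $X$ is Fréchet and $Y$ is barrelled. Amara and Ciligot-Travain (1999) and Zălinescu (2002) relax the closedness of $\varphi$, still relying on Fréchet spaces. A duality gap in a normed space which is not barrelled is given in Wachsmuth (2024).

The linear theory does not need metrizability. By Pták (1958), the open mapping and closed graph theorems hold between any product $\mathbb R^I$ and any barrelled space; see Schaefer (1971), IV.8. One might expect the same of their convex counterpart. A warning comes from Shavgulidze (1973), who showed that the Krein–Šmulian property for convex sets is stronger than for absolutely convex ones. We know of no earlier work deciding the duality theorem on uncountable products.

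In §2 we prove that every finite convex function on a separable Fréchet space, however discontinuous, is the marginal function of a closed convex problem on $\mathbb R^{\mathfrak c}$. Hence both theorems fail on $\mathbb R^{\mathfrak c}$.

In §3 we show that in Cohen's models the cardinal $\mathfrak c$ is the exact threshold. There, for Fréchet $Y$, the duality theorem holds on every complete space of weight less than $\mathfrak c$. This gives our main result, Theorem 3.3: ZFC decides neither the Attouch–Brézis theorem in $\mathbb R^{\aleph_1}$ nor the duality theorem for $(\mathbb R^{\aleph_1},\ell^2)$.

In §4 we allow $Y$ to be any barrelled normed space. The threshold for products is then $\aleph_1$, with no additional axiom.

Finally, in §5 we ask whether a reflexive space which satisfies the duality theorem for all barrelled $Y$ must be of one of the two classical kinds, a Fréchet space or the dual of one. Assuming $\diamondsuit$, the answer is negative.

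Unless otherwise stated we work in ZFC. We write $\mathfrak c=2^{\aleph_0}$, and we identify an ordinal with the set of its predecessors. The *weight* of a space is the least cardinality of a base of its topology. The space $\mathbb R^I$ carries the product topology, and $\mathbb R^{(I)}$ is the set of finitely supported functions on $I$.

We shall use an observation from the proof of Cominetti's theorem. Under $(H)$ there are $x_0\in X$ and $a\in\mathbb R$ with $\varphi(x_0,0)<a$. For each convex neighborhood $U$ of $x_0$, the set
$$S_U:=\{y:\varphi(x,y)\le a\text{ for some }x\in U\}\tag{2}$$
is then convex and absorbing. Indeed, if $\varphi(x,ty)<+\infty$ with $t>0$, it suffices to move slightly from $(x_0,0)$ towards $(x,ty)$.

## 2. Marginal functions on $\mathbb R^{\mathfrak c}$

The idea is to use each decision variable as an upper bound for a seminorm on $Y$. These seminorms need not be lower semicontinuous. We choose enough of them for the system of all the inequalities to be closed nevertheless.

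Let $T\subset[0,1]$. Given a function $w:T\to\mathbb R_+$ and $y\in\mathbb R^{(T)}$, put
$$q_w(y):=\sum_{t\in T}w(t)|y(t)|.$$
Let $W_0$ consist of the constant function $\mathbf 1$, all the $w$ with countable support, and the functions $w_s$, $s\in[0,1]$, given by
$$w_s(t):=|t-s|^{-2}\ \text{ if }t\ne s,\qquad w_s(t):=0\ \text{ if }t=s.$$
Then $|W_0|\le\mathfrak c$. The next lemma is related to the realcompactness of discrete spaces of cardinality $\mathfrak c$ (Hewitt, 1948) and to the Mackey–Ulam theorem.

**LEMMA 2.1** *Let $(y_j)$ be a universal net in $\mathbb R^{(T)}$ such that $\lim_j q_w(y_j)<+\infty$ for each $w\in W_0$. Then $q_{\mathbf 1}(y_j-z)\to0$ for some $z\in\mathbb R^{(T)}$.*

PROOF. Every real function has a limit in $[-\infty,+\infty]$ along a universal net. Since $|y_j(t)|\le q_{\mathbf 1}(y_j)$, the limit $z(t):=\lim_j y_j(t)$ is finite. Considering finite partial sums we get
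$$\sum_t w(t)|z(t)|\le\lim_j q_w(y_j)<+\infty\qquad(w\in W_0).$$
If $z(t_n)\neq0$ for infinitely many distinct $t_n$, the function equal to $1/|z(t_n)|$ at $t_n$ and to $0$ elsewhere would violate this inequality. So $z$ has finite support.

Put $u_j:=y_j-z$, extended by $0$ outside $T$. Then $u_j\to0$ pointwise, and $M_s:=\lim_j q_{w_s}(u_j)$ is finite. Fix $\epsilon\in\,]0,1[$, and let $J_s$ be the open interval with center $s$ and radius $r_s:=\epsilon/(1+M_s)$. We have
$$\lim_j\sum_{t\in J_s}|u_j(t)|\le\lim_j\big[\,|u_j(s)|+r_s^2\,q_{w_s}(u_j)\big]\le\epsilon r_s.$$

Extract from the $J_s$ a minimal finite cover of $[0,1]$. Among three intervals with a common point, one is contained in the union of the other two. Hence no point is covered more than twice. The intervals lie in $[-1,2]$, so their radii add up to at most $3$. Therefore $\lim_j q_{\mathbf 1}(u_j)\le3\epsilon$, and $\epsilon$ is arbitrary. ■

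**THEOREM 2.2** *Let $Y$ be an l.c.s. of cardinality at most $\mathfrak c$, for instance a separable Fréchet space, and let $|I|\ge\mathfrak c$. For every convex function $h:Y\to\mathbb R$ there is a closed proper convex function $\varphi$ on $\mathbb R^I\times Y$ such that*
$$h(y)=\min\{\varphi(x,y):x\in\mathbb R^I\}\qquad\text{for all }y\in Y.$$

PROOF. Index a Hamel basis $(b_t)$ of $Y$ by a set $T\subset[0,1]$, and identify $Y$ algebraically with $\mathbb R^{(T)}$. The Hahn–Banach theorem, applied to the directional derivative of $h$ at $y$, gives a linear functional $\ell_y$, possibly discontinuous, with
$$h(y')\ge h(y)+\ell_y(y'-y)\qquad(y'\in Y).\tag{3}$$
Let $\mathcal L$ be a set of at most $\mathfrak c$ linear functionals containing all the $\ell_y$, together with enough continuous functionals to separate the points of $Y$. For $\ell\in\mathcal L$ put $w^\ell(t):=\ell(b_t)^2$, and let $W:=W_0\cup\{w^\ell:\ell\in\mathcal L\}$.

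Since $|W|\le\mathfrak c$, we may regard $W$ as a subset of $I$. Define
$$\varphi(x,y):=\begin{cases}h(y)&\text{if }q_w(y)\le x(w)\text{ for all }w\in W,\\ +\infty&\text{otherwise.}\end{cases}$$
This function is proper and convex, and its minimum over $x$ is $h(y)$.

To see that it is closed, let $(x_j,y_j)\to(x,y)$ with $\varphi(x_j,y_j)\le a<+\infty$. Passing to a subnet, we may assume the net universal. Then $\lim_jq_w(y_j)\le x(w)$ for every $w\in W$, and Lemma 2.1 gives $z\in Y$ with $q_{\mathbf 1}(y_j-z)\to0$. By the Cauchy–Schwarz inequality,
$$|\ell(y_j-z)|^2\le q_{\mathbf 1}(y_j-z)\;q_{w^\ell}(y_j-z)\longrightarrow0\qquad(\ell\in\mathcal L),$$
because the second factor is eventually bounded.

Using the continuous members of $\mathcal L$ we find $z=y$. Thus $y_j(t)\to y(t)$ for every $t$, and consequently $q_w(y)\le x(w)$ for every $w\in W$. Finally, (3) gives $h(y)\le a-\ell_y(y_j-y)$, and the right hand side tends to $a$. So $\varphi(x,y)\le a$. ■

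**COROLLARY 2.3** *Let $|I|\ge\mathfrak c$.*

*(a) For every infinite dimensional Fréchet space $Y$ there is a closed proper convex $\varphi$ on $\mathbb R^I\times Y$ whose marginal function is finite everywhere, with $v(0)=1$ and $v^{**}(0)=0$.*

*(b) There are closed proper convex functions $f,g$ on $\mathbb R^I$ with $\operatorname{dom}f-\operatorname{dom}g=\mathbb R^I$, for which the left hand side of (1) equals $1$ and the right hand side equals $0$.*

PROOF. *(a)* Choose a biorthogonal sequence $(y_n,y_n^*)$ in $Y\times Y^*$, scaled so that $y_n\to0$. The operator $Ry:=(\langle y_n^*,y\rangle)_n$ is continuous from $Y$ to $\mathbb R^{\mathbb N}$, and it sends $y_n$ to the unit vector $e_n$. Take a linear functional $\ell$ on $\mathbb R^{\mathbb N}$ with $\ell(e_n)=-1$ for all $n$.

Let $\varphi_0$ be given by Theorem 2.2 for $h=|1+\ell|$, and put $\varphi(x,y):=\varphi_0(x,Ry)$. Then $v=h\circ R\ge0$, $v(0)=1$ and $v(y_n)=0$. Hence $v^{**}(0)=0$.

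*(b)* Apply *(a)* with $Y=\mathbb R^{\mathbb N}$, and identify $\mathbb R^I\times\mathbb R^{\mathbb N}$ with $\mathbb R^I$. Let $f:=\varphi$, and let $g$ be the indicator function of $\mathbb R^I\times\{0\}$. The difference of the domains is $\mathbb R^I\times\operatorname{dom}(v)$, which is the whole space. The two sides of (1) are $v(0)$ and $v^{**}(0)$. ■

REMAR​K. On a Fréchet space, a linear functional which is nonnegative on a closed generating cone is continuous (Klee's theorem; see Schaefer, 1971, V.5.5). This also fails in $\mathbb R^{\mathfrak c}$. In the proof of Theorem 2.2 take $h=0$ and a Hamel basis of $Y=\mathbb R^{\mathbb N}$ containing the unit vectors. Then $\operatorname{dom}\varphi$ is a closed generating cone, and the discontinuous functional $x(\mathbf 1)+\sum_ty(t)$ is nonnegative on it.

## 3. The duality theorem below the continuum

Under the continuum hypothesis, Corollary 2.3 covers every uncountable product. We now show that its bound on $|I|$ cannot be lowered in ZFC.

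Let $\mathbb C_\lambda$ be the forcing of finite partial functions from $\lambda$ to $\{0,1\}$. By a *Cohen model* we mean a $\mathbb C_\lambda$-generic extension $M$ of a model of ZFC in which $\lambda>\aleph_1$ and $\lambda^{\aleph_0}=\lambda$. We need the following standard facts; see Kunen (1980), Ch. VII–VIII, and Jech (2003), Ch. 14–16.

- **(F1)** Cardinals are preserved, and $\mathfrak c=\lambda$ in $M$. In $M$, no nonempty Polish space is a union of fewer than $\mathfrak c$ nowhere dense sets.
- **(F2)** Every sequence of reals in $M$ of length less than $\lambda$ belongs to an intermediate model $N$ such that $M$ is a $\mathbb C_\lambda$-generic extension of $N$.
- **(F3)** A statement with parameters in the ground model is decided by the empty condition of $\mathbb C_\lambda$.
- **(F4)** If $M$ is a $\mathbb C_\lambda$-generic extension of $N$ and $u\in M$ is a real, then $M$ is a $\mathbb C_\lambda$-generic extension of $N[u]$.

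For (F4), recall that $u$ is added by countably many coordinates. The model they generate is an extension of $N[u]$ by a countable forcing, and the product of a countable forcing with $\mathbb C_\lambda$ is equivalent to $\mathbb C_\lambda$.

Consider the open balls of $\ell^1$ with rational radius and finitely supported rational center. Ordered by inclusion, they form a countable atomless forcing $\mathbb B$, which is therefore equivalent to $\mathbb C_\omega$. A point $u\in\ell^1$ is *generic over $N$* if it belongs to every dense open set coded in $N$. Equivalently, the balls containing $u$ form a $\mathbb B$-generic filter over $N$. In a $\mathbb C_\lambda$-generic extension of $N$ such points are dense.

The following lemma combines the homogeneity argument of Solovay (1970) with the difference argument of Pettis (1950).

**LEMMA 3.1** *Let $M$ be a $\mathbb C_\lambda$-generic extension of $N$, with $\lambda$ uncountable. In $M$, let $Q\subset\ell^1$ be a convex absorbing set defined by a formula with parameters in $N$. Then $Q$ is a neighborhood of $0$.*

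PROOF. Replacing $Q$ by $Q\cap-Q$, we may assume it symmetric. Take $u_0\in M$ generic over $N$, and an integer $n\ge1$ with $u_0\in nQ$. Let $\theta(u)$ be the formula expressing $u\in nQ$. By (F3) and (F4), for every $u\in\ell^1$ in $M$,
$$M\models\theta(u)\quad\Longleftrightarrow\quad N[u]\models\text{“}\mathbb C_\lambda\text{ forces }\theta(u)\text{”}.$$
The statement on the right is true for $u_0$. By the truth lemma for $\mathbb B$, it is forced over $N$ by some ball $B$, of radius $r$ say. Hence every point of $B$ which is generic over $N$ belongs to $nQ$.

Now let $z\in M$ be any point of $\ell^1$ with $\|z\|<r$. The open set $B\cap(B-z)$ is nonempty, so by (F4) it contains a point $u$ generic over $N[z]$. If $O$ is a dense open set coded in $N$, both $O$ and $O-z$ are dense open sets coded in $N[z]$. Therefore $u$ and $u+z$ are generic over $N$. As both lie in $B$, we conclude that $z\in nQ-nQ=2nQ$. ■

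In these models, both of Cominetti's hypotheses have versions which reach up to the continuum.

**THEOREM 3.2** *The following is true in every Cohen model. Let $Y$ be a sequentially complete bornological space, for instance a Fréchet space. Assume that either*

*(a) $X$ is complete and has weight less than $\mathfrak c$, or*

*(b) $X^*$ has a topology compatible with the duality which admits a base of fewer than $\mathfrak c$ neighborhoods of $0$.*

*Then the duality theorem holds for $(X,Y)$.*

PROOF. Let $\varphi$ satisfy $(H)$, and let $S:=S_X$ be given by (2). We must show that $S$ is a neighborhood of $0$. Since $Y$ is bornological, it is enough that $S\cap-S$ absorb each bounded sequence $(y_n)$.

Such a sequence defines a continuous operator $R:\ell^1\to Y$ by $Ru:=\sum u_ny_n$. The set
$$C:=\{(x,u)\in X\times\ell^1:\varphi(x,Ru)\le a\}$$
is closed and convex. Its projection on $\ell^1$ is the convex absorbing set $Q=R^{-1}(S)$. It suffices to prove that $Q$ is a neighborhood of $0$.

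*Case (a).* There is an infinite cardinal $\kappa<\mathfrak c$ such that the topology of $X$ is defined by seminorms $(p_i)_{i<\kappa}$ and $C$ has a dense subset $\{(x_\xi,u_\xi):\xi<\kappa\}$. We claim that $u\in Q$ if and only if there is a proper filter $\mathcal F$ on $\kappa$ such that $u_\xi\to u$ along $\mathcal F$ and
$$\inf_{F\in\mathcal F}\ \sup_{\xi,\eta\in F}\ p_i(x_\xi-x_\eta)=0\qquad\text{for all }i<\kappa.$$
If $(x,u)\in C$, the neighborhoods of this point induce such a filter. Conversely, given such a filter, completeness makes $x_\xi$ converge along it to some $x$, and $(x,u)\in C$ because $C$ is closed.

Thus $Q$ is defined by a formula whose only parameters are $\kappa$, the family of numbers $p_i(x_\xi-x_\eta)$, and the family $(u_\xi)$. These data are coded by a sequence of $\kappa$ reals. We conclude by (F2) and Lemma 3.1.

*Case (b).* The polars of the given neighborhoods are fewer than $\mathfrak c$ weakly compact sets $K_\xi$ covering $X$. Since $C$ is weakly closed, the projection $Q_\xi$ of $C\cap(K_\xi\times\ell^1)$ is closed. The sets $nQ_\xi$ cover $\ell^1$, so by (F1) one of them has an interior point. Then $Q$ is convex and absorbing with nonempty interior, hence a neighborhood of $0$. ■

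REMARK. Neither hypothesis can allow the value $\mathfrak c$. For *(a)* this is Corollary 2.3. For *(b)*, let $X$ be the vector space $\ell^2$ with its finest locally convex topology, so that $X^*=\mathbb R^{\mathfrak c}$. Every finite convex function $h$ is continuous on $X$. Setting $\varphi(x,y)=h(x)$ when $y=x$, and $+\infty$ otherwise, gives a closed function on $X\times\ell^2$ with marginal function $h$.

We can now state the main result.

**THEOREM 3.3** *The Attouch–Brézis theorem holds in $\mathbb R^I$ when $I$ is countable, and fails when $|I|\ge\mathfrak c$. In a Cohen model it holds if and only if $|I|<\mathfrak c$. The same three assertions apply to the duality theorem for $(\mathbb R^I,Y)$, where $Y$ is any infinite dimensional Fréchet space.*

*Consequently, if ZFC is consistent, it neither proves nor refutes the Attouch–Brézis theorem in $\mathbb R^{\aleph_1}$. The same is true of the duality theorem for $(\mathbb R^{\aleph_1},\ell^2)$.*

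PROOF. The negative assertions are Corollary 2.3. For the duality theorem, the positive ones follow from Ursescu's theorem and Theorem 3.2, since $\mathbb R^I$ is complete and has weight at most $\max(|I|,\aleph_0)$.

To obtain (1), let $I$ be countable, or let $|I|<\mathfrak c$ in a Cohen model. Suppose that $E:=\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace of $\mathbb R^I$. Then $E$ is the algebraic dual of $\mathbb R^{(I)}/E^\perp$, so it is isomorphic to $\mathbb R^J$ with $|J|\le|I|$. By the Mackey–Ulam theorem, a product of at most $\mathfrak c$ lines is bornological (Köthe, 1969, §28.8). Hence the duality theorem holds for $(\mathbb R^I,E)$.

Apply it to $\varphi(x,y):=f(x+y)+g(x)$, $y\in E$. If $v(0)=-\infty$, (1) follows from weak duality. Otherwise $v$ has a subgradient at $0$, which we extend to a continuous functional $x^*$ on $\mathbb R^I$. For $x'\in\operatorname{dom}f$ and $x\in\operatorname{dom}g$ we get
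$$f(x')+g(x)\ge v(0)+\langle x^*,x'-x\rangle.$$
This means that $-f^*(x^*)-g^*(-x^*)\ge v(0)$, which proves (1).

Finally, $\aleph_1=\mathfrak c$ in the constructible universe, whereas $\aleph_1<\mathfrak c$ in a Cohen model. ■

## 4. Barrelled perturbation spaces

Ursescu's theorem only requires $Y$ to be barrelled. In this generality ZFC does decide the question for products, even if $Y$ is required to be normed. We use the matrix of Ulam (1930). The role of a function on pairs of indices is similar to the one in Kakutani and Klee (1963).

Let $\Omega:=\{(\alpha,\beta):\alpha<\beta<\omega_1\}$. Fix $\rho:\Omega\to\{1,2,\dots\}$ such that $\rho(\cdot,\beta)$ is injective for each $\beta$. Let $Z$ be the Banach space, under the supremum norm, of the bounded functions $z$ on $\Omega$ with $\|z\,1_{\{\rho>n\}}\|\to0$.

Let $Y_0$ be the subspace of those $z\in Z$ for which some $x\in\mathbb R^{\omega_1}$ satisfies
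$$\rho(\alpha,\beta)^2\,|z(\alpha,\beta)|\le x(\alpha)+x(\beta)\qquad\text{for all }(\alpha,\beta)\in\Omega.\tag{4}$$
It contains the truncations $z\,1_{\{\rho\le n\}}$ of every $z\in Z$, so it is dense in $Z$.

The function $e:=1/\rho$ belongs to $Z\setminus Y_0$. Indeed, any $x$ is bounded above on an uncountable set. That set contains some $\beta$ together with infinitely many $\alpha<\beta$, and $\rho$ is unbounded on these pairs.

**LEMMA 4.1** *For each sequence $(\mu_k)$ in $Z^*$ there is a set $B\subset\Omega$ such that $z1_B\in Y_0$ and $\mu_k(z1_B)=\mu_k(z)$ for all $z\in Z$ and all $k$. Consequently, every subspace of $Z$ containing $Y_0$ is barrelled.*

PROOF. Put $|\mu|(A):=\sup\{\mu(z1_A):\|z\|\le1\}$. For any finite family of disjoint sets we have $\sum_i|\mu|(A_i)\le\|\mu\|$. For fixed $m$, the sets
$$A_{m,\gamma}:=\{(\alpha,\beta)\in\Omega:\beta>\gamma,\ \rho(\gamma,\beta)=m\},\qquad\gamma<\omega_1,$$
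are disjoint, since $\rho(\cdot,\beta)$ is injective. So for each $k$ and $m$ there are only countably many $\gamma$ with $|\mu_k|(A_{m,\gamma})>0$. Choose $\gamma$ such that $|\mu_k|(A_{m,\gamma})=0$ for all $k$ and $m$.

Let $B$ consist of the pairs with $\beta\le\gamma$, and of the pairs with $\beta>\gamma$ and $\rho(\alpha,\beta)\le\rho(\gamma,\beta)$. We define a function $x\ge0$ as follows. For $\beta>\gamma$ put $x(\beta):=\rho(\gamma,\beta)^2$. List the ordinals not exceeding $\gamma$ as $\gamma_0,\gamma_1,\dots$, and let $x(\gamma_i)$ be an upper bound for $\rho^2$ on the pairs formed from $\gamma_0,\dots,\gamma_i$. Then $\rho(\alpha,\beta)^2\le x(\alpha)+x(\beta)$ on $B$. Hence $z1_B$ satisfies (4) with the function $\|z\|x$.

Next, $z1_{\Omega\setminus B}$ is the uniform limit of its truncations to $\{\rho\le n\}$. Each of these is supported in $A_{1,\gamma}\cup\dots\cup A_{n,\gamma}$, so every $\mu_k$ vanishes on it. This proves the first assertion.

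It follows that a sequence in $Z^*$ which is pointwise bounded on $Y_0$ is pointwise bounded on $Z$, and therefore norm bounded. Since $Y_0$ is dense, this proves the second assertion. ■

**THEOREM 4.2** *The following are equivalent:*

*(a) $I$ is countable.*

*(b) The duality theorem holds for $(\mathbb R^I,Y)$ for every barrelled space $Y$.*

*(c) The duality theorem holds for $(\mathbb R^I,Y)$ for every barrelled normed space $Y$.*

*When $I$ is uncountable, a counterexample to (c) can be chosen with $v$ finite everywhere, $v(0)=1$ and $v^{**}(0)=0$.*

PROOF. Ursescu's theorem gives $(a)\Rightarrow(b)$, and $(b)\Rightarrow(c)$ is trivial. Since we can add dummy variables, it remains to construct a counterexample with $|I|=\aleph_1$.

Take $X:=\mathbb R^{\omega_1}\times\mathbb R$ and $Y:=Y_0+\mathbb Re$, which is barrelled by Lemma 4.1. Let $\varphi((x,t),y):=|1+t|$ if
$$\rho(\alpha,\beta)^2\,|y(\alpha,\beta)-t\,e(\alpha,\beta)|\le x(\alpha)+x(\beta)\qquad\text{for all }(\alpha,\beta)\in\Omega,$$
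and $+\infty$ otherwise. Each constraint is closed and convex, so $\varphi$ is closed, proper and convex.

Write $y=y_0+se$ with $y_0\in Y_0$. The constraints can be satisfied by some $x$ exactly when $y-te\in Y_0$, that is, when $t=s$. Hence $v(y)=|1+s|$. In particular $v(0)=1$, while the nonnegative function $v$ vanishes on the dense set $Y_0-e$. ■

REMARK. Extending $\varphi$ by $+\infty$, the examples in Corollary 2.3*(a)* and Theorem 4.2 pass to any space containing $\mathbb R^I$ as a closed subspace. So Theorem 4.2 remains true for products of nonzero Fréchet spaces indexed by $I$.

## 5. A reflexive space of a third kind

In view of Theorem 4.2 one may suspect that, for reflexive spaces at least, the duality theorem with barrelled perturbations forces $X$ or $X^*$ to be metrizable. We show that this is false under $\diamondsuit$.

Recall that $X$ has the *Krein–Šmulian property* if a convex set $A\subset X^*$ is weak\* closed whenever $A\cap U^\circ$ is weak\* closed for every neighborhood $U$ of $0$. The next proposition transcribes Pták's open mapping argument to convex functions, and we claim no priority for it.

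**PROPOSITION 5.1** *If $X$ has the Krein–Šmulian property and $Y$ is barrelled, the duality theorem holds for $(X,Y)$.*

PROOF. Use (2), assuming after a translation that $x_0=0$. Since $Y$ is barrelled, each $\overline{S_U}$ is a neighborhood of $0$. We shall prove that $v(y_0)\le a$ whenever $2y_0\in\overline{S_X}$. Put
$$\psi(x^*,y^*):=\varphi^*(x^*,y^*)-\langle y^*,y_0\rangle,\qquad m(x^*):=\inf_{y^*}\psi(x^*,y^*).$$
Then $m$ is convex and $m^*=\varphi(\cdot,y_0)$. Moreover $m(0)\ge-a$, because $y_0\in\overline{S_X}$.

Let $U$ be an absolutely convex neighborhood of $0$ in $X$. Take an absolutely convex neighborhood $V\subset\overline{S_U}$ of $0$ in $Y$, with support function $\sigma_V$. Choose $(x_1,y_1)$ with $\varphi(x_1,y_1)\le a$ and $2y_0-y_1\in\frac12V$. For $x^*\in U^\circ$ we have
$$\varphi^*(x^*,y^*)\ge\sigma_V(y^*)-1-a,$$
$$\varphi^*(x^*,y^*)\ge\langle x^*,x_1\rangle+2\langle y^*,y_0\rangle-\tfrac12\sigma_V(y^*)-a.$$
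The first inequality shows that $\sigma_V(y^*)$ is finite when $\varphi^*(x^*,y^*)$ is. Averaging the two, we obtain $\psi\ge\frac14\sigma_V-c$ on $U^\circ\times Y^*$, for some constant $c$.

By Alaoglu's theorem, the level sets of $\psi$ meet $U^\circ\times Y^*$ in weak\* compact sets. Hence $m$ is proper, the infimum defining it is attained, and its level sets meet each $U^\circ$ in weak\* compact sets. By the Krein–Šmulian property $m$ is closed. Therefore
$$v(y_0)=\inf m^*=-m(0)\le a.\qquad\blacksquare$$

Jensen's principle $\diamondsuit$ asserts that there are sets $E_\delta\subset\delta$, $\delta<\omega_1$, with the following property. For each $E\subset\omega_1$, every closed unbounded subset of $\omega_1$ contains some $\delta$ with $E\cap\delta=E_\delta$. The principle holds in the constructible universe and implies $\mathfrak c=\aleph_1$ (Kunen, 1980). We use it to create convergent sequences, in the manner of Ostaszewski (1976).

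We shall construct functions $w_\alpha:\alpha\to\,]0,\infty[$, $\alpha<\omega_1$, such that
$$w_\beta/w_\alpha\ \text{ and }\ w_\alpha/w_\beta\ \text{ are bounded on }\alpha\text{ whenever }\alpha<\beta.\tag{5}$$
For functions on $\omega_1$ put
$$\|g\|_\alpha^2:=\sum_{\xi<\alpha}w_\alpha(\xi)g(\xi)^2,\qquad |x|_\alpha^2:=\sum_{\xi<\alpha}\frac{x(\xi)^2}{w_\alpha(\xi)}.$$
Let $G_\alpha$ and $X_\alpha$ be the Hilbert spaces of functions supported in $\alpha$ for which the first and the second sum, respectively, is finite. By (5) both families increase. All the seminorms $\|\cdot\|_\alpha$ are finite on $G:=\bigcup_\alpha G_\alpha$, and all the $|\cdot|_\alpha$ are finite on $X:=\bigcup_\alpha X_\alpha$.

**LEMMA 5.2** *Assume $\diamondsuit$. The $w_\alpha$ can be chosen so that (5) holds and every $A\subset G$ has the following properties.*

*(i) If $\inf_{g\in A}\|g\|_\alpha=0$ for all $\alpha$, then $A$ contains a sequence converging to $0$ in some $G_\delta$.*

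*(ii) If $A$ is contained in no $G_\alpha$, then $\sup_{g\in A}\|g\|_\delta=+\infty$ for some $\delta$.*

PROOF. Enumerate the countably supported real functions on $\omega_1$ as $(s_\xi)_{\xi<\omega_1}$. We define $w_\alpha$ by recursion. At a successor step, extend the previous function by the value $1$. At a limit step $\delta$, put
$$D_\delta:=\{s_\xi:\xi\in E_\delta\}\cap\bigcup_{\alpha<\delta}G_\alpha.$$

We choose inductively ordinals $0=\alpha_0<\alpha_1<\cdots$ below $\delta$ and numbers $t_n>0$, and set
$$w_\delta:=t_n\,w_{\alpha_{n+1}}\quad\text{on }[\alpha_n,\alpha_{n+1}[.$$
We take $\alpha_{n+1}$ beyond the $n$-th term of a fixed sequence cofinal in $\delta$, so that $w_\delta$ is defined on all of $\delta$. Any such choice preserves (5), since only finitely many of the intervals lie below a given $\alpha<\delta$. The choices are made as follows.

- Suppose that $n$ is even and $\inf_{g\in D_\delta}\|g\|_\alpha=0$ for all $\alpha<\delta$. The part of $w_\delta$ already defined is comparable to $w_{\alpha_n}$, so some $g_n\in D_\delta$ satisfies $\sum_{\xi<\alpha_n}w_\delta(\xi)g_n(\xi)^2<2^{-n}$. Take $\alpha_{n+1}$ with $g_n\in G_{\alpha_{n+1}}$, and then $t_n$ so small that $\|g_n\|_\delta^2<2^{1-n}$.
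- Suppose that $n$ is odd and $D_\delta$ is contained in no $G_\alpha$ with $\alpha<\delta$. Choose $g_n\in D_\delta\setminus G_{\alpha_n}$. By (5) it is nonzero at some $\xi\ge\alpha_n$. Take $\alpha_{n+1}$ with $g_n\in G_{\alpha_{n+1}}$, and then $t_n$ so large that $\|g_n\|_\delta\ge n$.
- In the remaining cases put $t_n:=1$.

Now let $A$ satisfy the hypothesis of *(i)* or of *(ii)*. For each $\alpha$ choose a countable set $A_\alpha\subset A$ which witnesses that hypothesis at $\alpha$. There is a closed unbounded set of limit ordinals $\delta$ such that
$$A_\alpha\subset\{s_\xi:\xi<\delta\}\cap\bigcup_{\beta<\delta}G_\beta\qquad\text{for all }\alpha<\delta.$$
By $\diamondsuit$, one of them satisfies $E_\delta=\{\xi<\delta:s_\xi\in A\}$. Then $\bigcup_{\alpha<\delta}A_\alpha\subset D_\delta\subset A$. The points $g_n$ chosen at step $\delta$ give the conclusion. ■

**THEOREM 5.3** *Assume $\diamondsuit$. There is a reflexive l.c.s. $X$ with the Krein–Šmulian property which is neither metrizable nor a countable union of bounded sets. In particular, the duality theorem holds for $(X,Y)$ for every barrelled $Y$, although neither $X$ nor $X^*$ has a metrizable topology compatible with their duality.*

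PROOF. Give the space $X$ above the topology defined by the seminorms $|\cdot|_\alpha$. By (5), these increase with $\alpha$ up to constant factors. Under the pairing $\sum_\xi g(\xi)x(\xi)$, the polar of the unit ball of $|\cdot|_\alpha$ is the unit ball of $G_\alpha$. So $X^*=G$, and the equicontinuous sets are the bounded subsets of the spaces $G_\alpha$. Notice also that $\|g\|_\alpha$ is the norm of $g$ as a functional on $X_\alpha$.

*The space is barrelled.* Let $A\subset G$ be weak\* bounded. By the uniform boundedness principle on $X_\delta$, every $\|\cdot\|_\delta$ is bounded on $A$. By *(ii)*, $A$ lies in some $G_\alpha$. It is bounded there, hence equicontinuous.

*It has the Krein–Šmulian property.* Let $A\subset G$ be a convex set whose intersections with the sets $U^\circ$ are weak\* closed. This assumption is invariant under translations, so it suffices to show that $0\in A$ when $0$ is in the weak\* closure of $A$.

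For each $\alpha$, the restrictions to $\alpha$ of the elements of $A$ form a convex subset of $G_\alpha$. It has $0$ in its weak closure, and therefore in its norm closure. By *(i)*, $A$ contains a null sequence of some $G_\delta$. This sequence is equicontinuous and weak\* null, so $0\in A$.

*Each bounded set lies in some $X_\alpha$.* Let $B\subset X$ be bounded, and put
$$A:=\{g\in G:|\langle g,x\rangle|\ge1\text{ for some }x\in B\}.$$
Since every $|\cdot|_\delta$ is bounded on $B$, the set $A$ contains no null sequence of any $G_\delta$. By *(i)* there is $\alpha$ such that $\|\cdot\|_\alpha$ is bounded away from $0$ on $A$. If some $x\in B$ were nonzero at a point $\xi\ge\alpha$, a multiple of the unit vector at $\xi$ would belong to $A$ and have $\|\cdot\|_\alpha=0$. Hence $B\subset X_\alpha$.

The topology induced on $X_\alpha$ is its Hilbert topology. So bounded sets are relatively weakly compact, and the barrelled space $X$ is reflexive. A countable union of bounded sets lies in a single $X_\alpha\neq X$. Also, any countably many of the seminorms $|\cdot|_\alpha$ vanish on a common unit vector, so $X$ is not metrizable.

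Barrelled topologies and metrizable topologies are both Mackey topologies. Hence no compatible topology on $X$ is metrizable. If $X^*$ had a compatible metrizable topology, the polars of a countable base at $0$ would be bounded sets covering $X$, which is impossible. The assertion about duality is Proposition 5.1. ■

We do not know whether $\diamondsuit$ can be removed from Theorem 5.3. Nor have we determined whether the Attouch–Brézis theorem can fail in $\mathbb R^{\aleph_1}$ when $\aleph_1<\mathfrak c$.
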